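# Exact minimax accuracy for the random effects distribution in a mixed fractional Black–Scholes model: from Chebyshev to equispaced nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent mixed fractional Black–Scholes processes at discrete times up to a horizon $T$. Their drifts are random, with an unknown distribution function $F$ on $[-1,1]$ such that $|F''|\le L$. We determine the half-width of the shortest fixed-width confidence band for $F$, with its exact constant, for every joint behavior of $N$ and $T$. It is the Kolmogorov half-width plus the error of linear interpolation at a certain system of nodes, whose local spacing also governs the pointwise accuracy. These nodes have the Chebyshev spacing if and only if $T^{2-2H}=o(\log N)$, where $H$ is the Hurst index. They are equispaced when $T^{2-2H}\gg\log N$. In between, their density is given by an obstacle problem of Hele-Shaw type in the complex plane. The band is asymptotically as short as with observed random effects if and only if $T^{2-2H}\gg\sqrt N/\log N$. The bounds are attained without knowledge of $H$ or of the two volatilities.

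## 1. Introduction

A panel of trajectories carries two kinds of information. Many subjects are needed to describe a population, and long trajectories are needed to locate each subject within it. Under long memory the second kind accumulates slowly, so the balance between the two matters.

Nonparametric estimation of the law of random effects in diffusion models was studied by Comte, Genon-Catalot and Samson [7]. Chebli, Fathallah and Slaoui [6] considered the model
$$dX^i_t=\phi_iX^i_t\,dt+X^i_t\,d\big(\sigma B^i_t+\gamma B^{H,i}_t\big),\qquad X_0^i=1,\quad i=1,\dots,N,$$
whose solution satisfies
$$Y^i_t:=\log X^i_t=(\phi_i-\sigma^2/2)\,t+\sigma B^i_t+\gamma B^{H,i}_t.\tag{1.1}$$
The Brownian motions $B^i$, the fractional Brownian motions $B^{H,i}$ and the random effects $\phi_i\sim F$ are all independent. The global parameter is $\Theta=(H,\gamma^2,\sigma^2)\in(\frac12,1)\times(0,\infty)^2$. The processes are observed at times $0,h,\dots,nh=T$, with $h$ fixed.

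The estimator of [6] interpolates the empirical distribution function of the estimated effects at Chebyshev–Gauss nodes, a choice motivated by the compact support of $F$. It is analyzed by letting $n\to\infty$ first and $N\to\infty$ afterwards. This suggests a question. *For given $n$ and $N$, how finely do the data resolve $F$ near each point of its support, and is that resolution the one of the Chebyshev nodes?*

The problem reduces to Gaussian deconvolution with a noise level depending on $T$. For a fixed noise level, minimax rates go back to Fan [12], and distribution functions are treated in [8]. Compact support improves the rates (Meister [20], Wu and Yang [23]). Exact constants were obtained by Efromovich [11] and by Butucea and Tsybakov [5], in settings where the Fourier transform diagonalizes the problem and the resolution is the same everywhere.

For vanishing noise, Durot and Mukherjee [10] studied Wasserstein rates, and Jochmans and Weidner [17] gave sufficient conditions for $\sqrt N$-inference on $F$. The closest recent works are those of Lee and Kennedy [19] and Fathallah [13]. They obtain minimax rates, up to constants, for binomial and Poisson mixing densities as the information per subject grows. Their rates contain analogues of the logarithm $\ell$ used below. To our knowledge, neither exact constants across all noise levels nor the spatial profile of the risk have been determined.

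Our main result is the formula
$$r_{n,N}\sim\frac{\kappa_\alpha}{\sqrt N}+\frac L8\,\delta(0)^2,\qquad \delta(x)=\frac{\pi\tau^2}{\rho_\lambda(x)},\qquad\lambda=\tau^2\log(e+N\tau^3),$$
valid for every sequence $n=n_N$. Here $r_{n,N}$ is the minimax half-width of a band of level $1-\alpha$, $\kappa_\alpha$ is the Kolmogorov quantile, and $\tau^2$ is the variance of the best linear unbiased estimator of one drift. The function $\rho_\lambda$ is the normal derivative of the solution of a planar obstacle problem. When the second term dominates, the minimax half-width at a point $x$ is asymptotic to $L\delta(x)^2/8$.

Several ideas are borrowed. The link between minimax risk and optimal recovery is developed by Donoho [9]. Obstacle problems are combined with Hörmander's estimate in the theory of Bergman kernels and Coulomb gases [4, 15]. Conformally transplanted Chebyshev nodes are familiar in numerical analysis [14, 18]. Here the statistical experiment itself selects the transplantation.

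Section 2 contains the preliminaries. Section 3 presents the estimators and the main results, and Section 4 concludes. The proofs are in Section 5, and the classical theorems they use are recalled in the Appendix.

## 2. Preliminaries, notations and assumptions

### 2.1 Reduction to a Gaussian location model

Let $\Delta^i\in\mathbb R^n$ be the vector of increments of $Y^i$, and let $\Sigma_\Theta$ be its covariance matrix given $\phi_i$. Put
$$\tau^2=\min\{v^\top\Sigma_\Theta v:\ h\,v^\top\mathbf 1=1\},\tag{2.1}$$
and let $v_\Theta$ be the minimizer. Then
$$W_i:=v_\Theta^\top\Delta^i+\sigma^2/2=\phi_i+\tau Z_i,\tag{2.2}$$
where $Z_i$ is standard normal and independent of $\phi_i$.

The residual $\Delta^i-h(v_\Theta^\top\Delta^i)\mathbf 1$ is independent of $(\phi_i,Z_i)$, and its law is free of $F$. So for known $\Theta$ the panel is equivalent to the sample (2.2), randomized estimators being allowed. By Theorem A.5 and the spectral density (5.9), as $n\to\infty$,
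$$\tau^2\sim c_H\gamma^2T^{2H-2},\qquad c_H=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.\tag{2.3}$$
In particular $\tau^2\asymp T^{2H-2}$ for all $n\ge1$.

### 2.2 An obstacle problem and its nodes

Let $I=[-1,1]\subset\mathbb C$, $d(z)=\operatorname{dist}(z,I)$ and $Q=d^2/2$. For $\lambda>0$, call a subharmonic function $v$ on $\mathbb C$ *admissible* if
$$v\le Q+\lambda/2\ \text{ on }\mathbb C,\qquad v\le0\ \text{ on }I.$$
Let $V_\lambda$ be the supremum of the admissible functions, and set
$$D_\lambda=\{V_\lambda<Q+\lambda/2\},\qquad \rho_\lambda(x)=\lim_{y\downarrow0}\frac{V_\lambda(x+iy)}y\quad(|x|<1),$$
$$M_\lambda=\frac1\pi\int_{-1}^1\rho_\lambda,\qquad\theta_\lambda(x)=\frac1{M_\lambda}\int_x^1\rho_\lambda.$$
Let $a_\lambda:[0,\pi]\to I$ be the inverse of $\theta_\lambda$. One may view $D_\lambda$ as the region filled at time $\lambda$ by a weighted Hele-Shaw flow, driven by a constant pressure on the slit $I$.

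**Lemma 1.** *These objects are well defined and have the following properties.*

1. *$V_\lambda$ is continuous and admissible. It vanishes on $I$, is positive elsewhere, and is harmonic in $D_\lambda\setminus I$. The set $D_\lambda\supset I$ is open, bounded and star-shaped.*
2. *$a_\lambda$ extends to an even, $2\pi$-periodic, analytic function with $|a_\lambda'(\theta)|\asymp|\sin\theta|$. There is a holomorphic function $\Phi$ on $D_\lambda\setminus I$ with $|\Phi|=e^{V_\lambda/M_\lambda}$ and $\Phi(x\pm i0)=e^{\pm i\theta_\lambda(x)}$.*
3. *$\rho_\lambda$ is even and is nondecreasing on $[0,1)$. If $\lambda\le\lambda'$, then $\rho_\lambda\le\rho_{\lambda'}\le(\lambda'/\lambda)\rho_\lambda$.*
4. *For $|x|<1$,*
$$\rho_\lambda(x)\sim\frac{\lambda}{\log\lambda}\,\frac1{\sqrt{1-x^2}}\quad(\lambda\to\infty),\qquad\rho_\lambda(x)\sim\sqrt\lambda\quad(\lambda\to0).$$
5. *There is no $\lambda$ for which $\rho_\lambda(x)\sqrt{1-x^2}$ is constant.*

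The points
$$a_\lambda\Big(\frac{(2j-1)\pi}{2m}\Big),\qquad j=1,\dots,m,\tag{2.4}$$
thus deform the Chebyshev–Gauss nodes, which correspond to $a=\cos$.

### 2.3 Notation and assumptions

We write $\|\cdot\|$ for the supremum norm and $F_0$ for the uniform distribution function on $I$. Positive constants $c,C$ do not depend on $N$, $n$ or $F$. We fix $L>0$ and $\alpha\in(0,\frac12)$, and define $\kappa_\alpha$ by $\mathbb P(\|\mathbb B\|>\kappa_\alpha)=\alpha$, where $\mathbb B$ is a Brownian bridge.

**Assumption (A).** $F$ belongs to the class $\mathcal F_L$ of distribution functions with $F(-1)=0$, $F(1)=1$, $F\in C^2(I)$ and $\|F''\|\le L$.

**Comment on the assumption.** This is (A2)–(A3) of [6] with an explicit bound. The density may jump at the endpoints of its support.

Let $r_{n,N}$ be the infimum of the numbers $s$ for which some estimator $\widehat F$, possibly depending on $\Theta$, satisfies
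$$\sup_{F\in\mathcal F_L}\mathbb P_F\big(\|\widehat F-F\|>s\big)\le\alpha.$$
Define $r_{n,N}(x)$ in the same way with $|\widehat F(x)-F(x)|$. Finally, put
$$\ell=\log(e+N\tau^3),\qquad\lambda=\tau^2\ell,\qquad\delta(x)=\frac{\pi\tau^2}{\rho_\lambda(x)},\qquad b(x)=\frac L8\,\delta(x)^2.$$
To first order, $\delta(x)$ is the spacing near $x$ of the nodes (2.4) with $m=M_\lambda/\tau^2$. The number $b(x)$ is the worst error of linear interpolation across a gap of that length when $|F''|\le L$.

## 3. Estimation procedure

All limits are taken as $N\to\infty$, with $n=n_N$ arbitrary. Along a subsequence, one of three regimes holds:
$$\text{(R1) }\lambda\to\infty,\qquad\text{(R2) }\lambda\to\lambda_0\in(0,\infty),\qquad\text{(R3) }\lambda\to0.$$
Since $|\ell-\log N|\le C(1+|\log\tau|)$, the quantity $\tau^2\log N$ has the same limit as $\lambda$. We fix $\varepsilon\in(0,\frac18)$.

### 3.1 Construction of the estimators

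In (R1), put $a=\cos$ and $m=\log N/\log\lambda$. In (R2), put $a=a_{\lambda_0}$ and $m=M_{\lambda_0}/\tau^2$. In both cases $m\to\infty$ and $m=O(\log N)$. Lemma 1 gives, for $0<\theta<\pi$,
$$b(a(\theta))\sim\frac{\pi^2L}{8m^2}\,a'(\theta)^2,\qquad\|a'\|=|a'(\pi/2)|,\qquad a(\pi/2)=0.\tag{3.1}$$
Define the generalized Chebyshev moments
$$c_j(F)=\int_I\cos\big(j\,a^{-1}(t)\big)\,dF(t).$$
The next proposition shows that the information in the data has a sharp cutoff at $j=m$. We write $P_F$ for the law of $W_1$.

**Proposition 1.** *Assume (R1) or (R2).*

1. *There are estimators $\widehat c_j$ such that $\mathbb E_F(\widehat c_j-c_j(F))^2\le N^{-c}$ for large $N$, all $F\in\mathcal F_L$ and all $j\le(1-\varepsilon)m$.*
2. *Suppose that $F_0+G\in\mathcal F_L$ and that $G(a(\theta))=\sum_j\beta_j\sin j\theta$ on $[0,\pi]$, a finite sum over $j\ge(1+\varepsilon)m$. Then $\chi^2(P_{F_0+G},P_{F_0})=o(1/N)$, uniformly in $G$.*

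In these two regimes, let $\mathcal S$ be the set of $F\in\mathcal F_L$ such that $|c_j(F)-\widehat c_j|<m^{-4}$ for all $j\le(1-\varepsilon)m$. We use
$$\widehat F(x)=\frac12\Big(\sup_{F\in\mathcal S}F(x)+\inf_{F\in\mathcal S}F(x)\Big),\tag{3.2}$$
with $\widehat F=F_0$ if $\mathcal S$ is empty.

In (R3) a linear estimator suffices. Put $\nu=\pi\tau/2$, $p=\min\{N,\lfloor(1-\varepsilon)\sqrt\ell/\nu\rfloor\}$ and $\bar c_j=N^{-1}\sum_i\cos(j\pi(1+W_i)/2)$. With the Favard multiplier $\mu$ of Theorem A.1, set
$$\widehat F(x)=\frac\theta\pi+\frac2\pi\sum_{j=1}^{p-1}\mu(j/p)\,e^{j^2\nu^2/2}\,\bar c_j\,\frac{\sin j\theta}j,\qquad\theta=\frac{\pi(1+x)}2.\tag{3.3}$$

**Proposition 2.** *The following hold uniformly over $\mathcal F_L$.*

1. *In (R1) and (R2), for fixed $|x|<1$, the estimator (3.2) satisfies with probability tending to one*
$$\|\widehat F-F\|\le(1+4\varepsilon)b(0),\qquad|\widehat F(x)-F(x)|\le(1+4\varepsilon)b(x).$$
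2. *In (R3), the estimator (3.3) satisfies*
$$\|\widehat F-F\|\le K_N+(1+4\varepsilon)b(0)+o_{\mathbb P}\big(N^{-1/2}+b(0)\big),$$
*where $K_N$ has the law of the Kolmogorov–Smirnov distance for $N$ uniform observations.*

### 3.2 Exact minimax accuracy

These upper bounds cannot be improved.

**Theorem 1.** *For every sequence $n=n_N\ge1$,*
$$r_{n,N}\sim\frac{\kappa_\alpha}{\sqrt N}+b(0).$$
*If moreover $\sqrt N\,b(0)\to\infty$, then $r_{n,N}(x)\sim b(x)$ for every $x\in(-1,1)$.*

**Corollary 1.** *Let $|x|<1$.*

1. *If $T^{2-2H}/\log N\to0$, then*
$$r_{n,N}(x)\sim\frac{\pi^2L}8\,(1-x^2)\left(\frac{\log(T^{2H-2}\log N)}{\log N}\right)^2.$$
2. *If $c_H\gamma^2T^{2H-2}\log N\to\lambda_0\in(0,\infty)$, then*
$$r_{n,N}(x)\sim\frac{\pi^2L}8\left(\frac{\lambda_0}{\rho_{\lambda_0}(x)\log N}\right)^2.$$
3. *If $T^{2-2H}/\log N\to\infty$, then $\delta(x)\sim\delta(0)$ and*
$$r_{n,N}\sim\frac{\kappa_\alpha}{\sqrt N}+\frac{\pi^2Lc_H\gamma^2}{8\,T^{2-2H}\log(e+NT^{3H-3})}.$$

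*The Chebyshev profile, $\delta(x)/\delta(0)\to\sqrt{1-x^2}$ for all $x$, holds if and only if $T^{2-2H}=o(\log N)$.*

**Corollary 2.** *We have $\sqrt N\,r_{n,N}\to\kappa_\alpha$ if and only if $T^{2-2H}\log N/\sqrt N\to\infty$. If this ratio tends to $\beta\in(0,\infty)$, then*
$$\sqrt N\,r_{n,N}\longrightarrow\kappa_\alpha+\frac{\pi^2Lc_H\gamma^2}{2\beta}.$$

**Remark 1.** For fixed $n$, the data have the resolution of $\log N/\log\log N$ Chebyshev nodes, whatever $\Theta$ is. This describes the experiment. It does not make the interpolated empirical distribution function optimal, since that estimator does not remove the noise.

**Remark 2.** The proof of Theorem 1 uses only (2.2) and the boundedness of $\tau$. The theorem therefore holds for Gaussian deconvolution on an interval, uniformly over bounded noise levels.

### 3.3 Unknown global parameters

**Theorem 2.** *Let $n=n_N\ge8$. There are statistics $\widehat F$ and $\widehat r$, depending only on the data and on $h,L,\alpha$, such that for every $\Theta$,*
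$$\limsup_{N\to\infty}\ \sup_{F\in\mathcal F_L}\mathbb P_{F,\Theta}\big(\|\widehat F-F\|>\widehat r\,\big)\le\alpha,\qquad\frac{\widehat r}{r_{n,N}}\xrightarrow{\mathbb P}1.$$
*The law of $\widehat r$ is free of $F$. The same holds for the pointwise problem when $\sqrt N\,b(0)\to\infty$.*

## 4. Conclusion

The accuracy available for $F$ changes at two horizons. At $T^{2-2H}\asymp\log N$, the resolution passes from the Chebyshev profile to a flat one, through the family $\rho_\lambda$. At $T^{2-2H}\asymp\sqrt N/\log N$, the sampling error takes over, and in that window the two errors add exactly. The results cover all $H\in(\frac12,1)$. They are first-order asymptotics with $L$ known, and we make no claim about how fast the limits are approached.

## 5. Proofs of main results

### 5.1 Proof of Lemma 1

We drop the index $\lambda$. Put $w=Q+\lambda/2-V$, and let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus I$. Note that $\Delta Q=1+\mathbf 1_{\{|\operatorname{Re}z|>1\}}$ in the sense of distributions.

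**Assertion 1.** The function equal to $\sqrt\lambda\,d$ for $d\le\sqrt\lambda$, and to $Q+\lambda/2$ elsewhere, is convex and admissible. Hence $V>0$ off $I$ and $D\subset\{d<\sqrt\lambda\}$.

On the ellipse $\{g=\log R\}$ we have $d\le R$. The maximum principle, applied to each admissible function, gives
$$V\le\frac{\lambda+R^2}{2\log R}\,g\quad\text{on }\{g\le\log R\},\qquad R>1.\tag{5.1}$$
So the upper semicontinuous regularization of $V$ is admissible, and therefore equals $V$. It follows that $D$ is open and contains $I$.

Poisson modification on small discs shows that $V$ is harmonic in $D\setminus I$. Its Riesz measure is thus carried by $I\cup D^c$, and the restriction of $V$ to this set is continuous. By Theorem A.3, $V$ is continuous.

For $0<s<1$, the function $V(sz)+Q(z)-Q(sz)$ is admissible. This means that $w(sz)\ge w(z)$, so $D$ is star-shaped.

**Assertion 2.** By its definition, $V$ is symmetric about both axes. The function $U(\zeta)=V((\zeta+\zeta^{-1})/2)$ is positive and harmonic just outside the unit circle, and vanishes on it. By reflection and Hopf's lemma, $\partial_rU(e^{i\xi})$ is a positive, even, analytic function of $\xi$. It equals $\rho(\cos\xi)|\sin\xi|$.

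Hence $a(\theta)=\cos\xi(\theta)$, where $\xi(\cdot)$ is the inverse of the analytic diffeomorphism $\xi\mapsto M^{-1}\int_0^\xi\partial_rU$. This gives the properties of $a$.

The flux of $V$ around $I$ is $2\pi M$, and $D$ is simply connected. So $\Phi=\exp((V+i\widetilde V)/M)$ is single-valued in $D\setminus I$, where $\widetilde V$ is the harmonic conjugate, normalized by $\Phi(1)=1$. The Cauchy–Riemann equations give the boundary values. As a function of $\zeta$, $\Phi$ is analytic across the unit circle.

**Assertion 3.** Let $0<s<1$ and $z^*=2s-\bar z$. On $\{\operatorname{Re}z>s\}$ we have $|\operatorname{Re}z^*|\le\operatorname{Re}z$, so $V(z^*)+Q(z)-Q(z^*)$ is subharmonic there. It equals $V$ on the boundary line. Its maximum with $V$, extended by $V$ on the other half-plane, is admissible. Thus $\rho(x)\ge\rho(2s-x)$ for $s<x<1$, which proves monotonicity.

The two inequalities hold because $V_\lambda$ is admissible for $\lambda'$ and $(\lambda/\lambda')V_{\lambda'}$ is admissible for $\lambda$.

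**Assertion 4.** Let $\lambda\to\infty$. The upper bound is (5.1) with $R^2=\lambda/\log\lambda$. For the lower bound, it suffices to show that $(\lambda/\log\lambda)g$ is admissible. Since $g\le\log(3+2d)$, this follows from
$$\frac{\lambda}{\log\lambda}\log(3+2d)\le\frac{\lambda+d^2}2.$$
This is clear when $3+2d\le\sqrt\lambda$. Beyond that point, and for large $\lambda$, the left side has the smaller derivative in $d$.

Let $\lambda\to0$. The convex function of Assertion 1 gives $\rho\ge\sqrt\lambda$. Consider the rectangle $|\operatorname{Re}\zeta|<(1-|x|)/\sqrt\lambda$, $0<\operatorname{Im}\zeta<1$. There the subharmonic function $V(x+\sqrt\lambda\zeta)/\lambda$ is at most $1$, and it vanishes on the lower side. It is therefore bounded by the harmonic measure of the other three sides. This harmonic measure converges locally uniformly to $\operatorname{Im}\zeta$. By reflection, its normal derivative at $0$ tends to $1$.

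**Assertion 5.** Otherwise $U-M\log|\zeta|$ has zero Cauchy data on the unit circle. Then $w=w_1:=Q+\lambda/2-Mg$ on $\overline D$. Take $z_0\in\partial D$ with real part $1/2$. There $\partial_xw_1=-M\operatorname{Re}(z_0^2-1)^{-1/2}\ne0$.

In a suitable neighborhood of $z_0$, the set $\{w_1>0\}$ is connected, meets $D$ and avoids $\partial D$. It thus lies in $D$, and the mean of $w$ on $\{|z-z_0|=s\}$ is at least $cs$ for small $s$. But $\Delta w\le2$ and $w(z_0)=0$, so this mean is at most $s^2/2$, a contradiction. ∎

### 5.2 Proof of Proposition 1

We use the Bargmann isometry [3]. For a polynomial $u$, put $u^\sharp(y)=\mathbb Eu(y+i\tau Z)$ with $Z$ standard normal. This bijection of the polynomials maps $(z-t)^j$ to $\tau^j\mathrm{He}_j((y-t)/\tau)$. Orthogonality of the Hermite polynomials gives $\mathbb Eu^\sharp(t+\tau Z)=u(t)$ and
$$J_t(u):=\mathbb E|u^\sharp(t+\tau Z)|^2=\sum_j\frac{\tau^{2j}|u^{(j)}(t)|^2}{j!}=\frac1{\pi\tau^2}\int_{\mathbb C}|u|^2e^{-|z-t|^2/\tau^2}dA.\tag{5.2}$$
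By Cauchy–Schwarz in the Taylor expansion,
$$|u(z)|^2\le J_t(u)\,e^{|z-t|^2/\tau^2}.\tag{5.3}$$

In (R1), let $\Phi=z+\sqrt{z^2-1}$ and $D=\mathbb C$. In (R2), let $V,w,D,M,\Phi$ be the objects attached to $\lambda_0$, and write $k=\tau^{-2}$, so that $e^{k\lambda_0}=N^{1+o(1)}$. In both cases $\Psi_j=(\Phi^j+\Phi^{-j})/2$ is continuous across $I$, hence holomorphic in $D$. On $I$ it equals $\cos(j\,a^{-1}(t))$.

**Assertion 1.** It suffices to find polynomials $u$ with
$$\sup_I|u-\Psi_j|\le N^{-c},\qquad\sup_{t\in I}J_t(u)\le N^{1-c},\tag{5.4}$$
and to set $\widehat c_j=N^{-1}\sum_i\operatorname{Re}u^\sharp(W_i)$.

In (R1), $\Psi_j$ is the Chebyshev polynomial, and $|\Psi_j(z)|\le(1+2|z|)^j$. A standard complex Gaussian variable $\xi$ has $\mathbb E|\xi|^{2j}=j!\le j^j$. Since $\tau^2m=o(\lambda)$, Minkowski's inequality gives
$$J_t(\Psi_j)\le\mathbb E(3+2\tau|\xi|)^{2j}\le(3+2\tau\sqrt j)^{2j}\le\lambda^j\le N^{1-\varepsilon}.$$

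In (R2), we have $|\Psi_j|\le e^{(1-\varepsilon)kV}$. Fix $\psi\in C_c^\infty(D)$ equal to $1$ near $I$, and let $v_0>0$ be the minimum of $V$ on the support of $\bar\partial\psi$. Theorem A.2 gives a solution of $\bar\partial v=\Psi_j\bar\partial\psi$ with
$$\int|v|^2e^{-2(k-1)V}(1+|z|^2)^{-2}\,dA\le Ce^{-2\varepsilon v_0k}.\tag{5.5}$$
The function $u=\psi\Psi_j-v$ is entire.

Take discs of a fixed small radius, centered on $I$, on which $\psi=1$ and $V\le\varepsilon v_0/2$. On them $v$ is holomorphic, so the submean inequality and (5.5) give $|u-\Psi_j|^2\le Ce^{-\varepsilon v_0k}$ on $I$.

Next, $V\le Q+\lambda_0/2$ implies
$$|\Psi_j|^2e^{-2kQ}\le e^{(1-\varepsilon)k\lambda_0},\qquad e^{-2kQ}\le Ce^{k\lambda_0}e^{-2(k-1)V}(1+|z|^2)^{-2}.$$
Therefore
$$k\int|u|^2e^{-2kQ}\,dA\le Ck\,e^{k\lambda_0}\big(e^{-\varepsilon k\lambda_0}+e^{-2\varepsilon v_0k}\big)\le N^{1-c}.$$

It remains to replace $u$ by a polynomial. By (5.5) and $2V\le|z|^2+\lambda_0$, $u$ is square integrable for the radial weight $e^{-(k-1/2)|z|^2}$. Its Taylor polynomials converge to it for this weight, hence also in $L^2(e^{-2kQ})$ and uniformly on $I$. Since $|z-t|^2\ge2Q(z)$ for $t\in I$, a Taylor polynomial of high degree satisfies (5.4).

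**Assertion 2.** Polynomials are dense in $L^2(P_{F_0})$, because $P_{F_0}$ has Gaussian tails. Hence
$$\chi^2(P_{F_0+G},P_{F_0})^{1/2}=\sup\Big\{\Big|\int u\,dG\Big|:\ u\text{ a polynomial},\ \int J_t(u)\,dF_0(t)\le1\Big\}.$$
Fix such a $u$. Since $\|G\|\le1$, we have $|\beta_j|\le2$. Thus
$$\Big|\int u\,dG\Big|\le2\pi\sum_{j\ge(1+\varepsilon)m}j|u_j|,$$
where
$$u_j=\frac1\pi\int_0^\pi u(a(\theta))\cos j\theta\,d\theta=\frac1{2\pi i}\oint u\,\Phi^{-j-1}\Phi'\,dz.$$
By Cauchy's theorem, the contour may be any curve in $D\setminus I$ winding once around $I$.

In (R1), choose $t\in I$ with $J_t(u)\le1$. Integrate over the ellipse $|\Phi|=R$, where $R^2=m\tau^2\sim\lambda/\log\lambda$. For large $R$ we have $|z-t|\le R$ on this ellipse, so (5.3) gives $|u_j|\le e^{m/2}R^{-j}$. The sum is at most
$$Cm\,e^{m/2}R^{-(1+\varepsilon)m}=N^{-(1+\varepsilon)/2+o(1)}.$$

In (R2), (5.3) gives $|u(z)|^2\int e^{-k|z-t|^2}dF_0(t)\le1$. Restrict the integral to those $t$ within $1/k$ of the point of $I$ nearest to $z$. This yields $|u|\le C\sqrt k\,e^{kQ}$ on $D$.

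Fix a small $\eta>0$. The set $\{w\ge\eta\}\supset I$ is a compact subset of the simply connected domain $D$, so a smooth Jordan curve in $D$ encloses it. On this curve $V\ge Q+\lambda_0/2-\eta$. For $j\ge Mk$ it follows that
$$|u_j|\le C\sqrt k\,e^{-j(\lambda_0/2-\eta)/M}.$$
The sum is at most $Ck^{3/2}e^{-(1+\varepsilon)k(\lambda_0/2-\eta)}$, which is $o(N^{-1/2})$ if $\eta$ is small enough. ∎

### 5.3 Proof of Proposition 2

**Assertion 1.** By Proposition 1 and $m=O(\log N)$, the true $F$ lies in $\mathcal S$ with probability tending to one. On this event the error at $x$ is at most the supremum of $|G(x)|$ over $G=(F_1-F_2)/2$ with $F_1,F_2\in\mathcal S$. Such a $G$ satisfies
$$G(\pm1)=0,\qquad\|G''\|\le L,\qquad|c_j(G)|\le m^{-4}\ \text{ for }j\le p:=\lfloor(1-\varepsilon)m\rfloor.$$

Let $S$ be the odd $2\pi$-periodic extension of $G\circ a|_{[0,\pi]}$. Its derivative is Lipschitz, and its sine coefficients are $-2c_j(G)/(\pi j)$.

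Let $q$ be a fixed real trigonometric polynomial of degree $s$. The Fourier coefficients of $qS$ of order at most $p-s$ are $O(m^{-4})$. Removing them changes $qS$ by $O(m^{-3})$ and its second derivative by $O(m^{-1})$. Theorem A.1 and the chain rule give
$$\|qS\|\le\frac{\pi^2}{8(p-s)^2}\Big(L\|q\,a'^2\|+C_q\big(\|G\|+\|G'\|+m^{-1}\big)\Big).\tag{5.6}$$

Since $\|G\|,\|G'\|\le2L$, the choice $q=1$ first gives $\|G\|=O(m^{-2})$. The mean value theorem on intervals of length $1/m$ then gives $\|G'\|\le2m\|G\|+L/m=O(1/m)$. So the bracket in (5.6) equals $L\|qa'^2\|+o(1)$.

By (3.1), the choice $q=1$ now proves the uniform bound. For $x=a(\theta_0)$, take
$$q_s(\theta)=\Big(\frac{1+\cos(\theta-\theta_0)}2\Big)^s.\tag{5.7}$$
Then $q_s(\theta_0)=1$, and $\|q_sa'^2\|\to a'(\theta_0)^2$ as $s\to\infty$. This proves the pointwise bound.

**Assertion 2.** Here $\tau\to0$, $p\to\infty$ and $b(x)\sim b:=\pi^2L\tau^2/(8\ell)$.

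The odd periodic extension of $\theta\mapsto F(2\theta/\pi-1)-\theta/\pi$ has a Lipschitz derivative, with constant $4L/\pi^2$. Its $j$th sine coefficient is $\frac2{\pi j}e^{j^2\nu^2/2}\mathbb E\bar c_j$. By Theorem A.1,
$$\|\mathbb E\widehat F-F\|\le\frac L{2p^2}\le\frac L{2N^2}+\frac{(1+o(1))\,b}{(1-\varepsilon)^2}.$$

Put $\vartheta_i=\arccos\cos(\pi(1+W_i)/2)$. The densities in $\mathcal F_L$ are uniformly bounded. So are those of the $\vartheta_i$, since convolution on the circle does not increase the supremum norm.

The centered empirical distribution function of the $\vartheta_i$ has sine coefficients $\frac2{\pi j}(\bar c_j-\mathbb E\bar c_j)$. Let $K_N$ be its supremum norm. Its Fejér mean, with multipliers $1-j/p$, has norm at most $K_N$. The difference between $\widehat F-\mathbb E\widehat F$ and this Fejér mean is
$$R(\theta)=\frac2\pi\sum_{j<p}e_j(\bar c_j-\mathbb E\bar c_j)\frac{\sin j\theta}j,\qquad e_j=\mu(j/p)e^{j^2\nu^2/2}-1+\frac jp.$$

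Put $B=e^{p^2\nu^2/2}\le e^{(1-\varepsilon)\ell/2}$. As $\mu$ is Lipschitz with $\mu(0)=1$, and the exponential is convex, we have $|e_j|\le CBj/p$. Thus $R(\theta)$ is an average of centered i.i.d. variables bounded by $CB$. By Parseval's identity, their variance is at most $CB^2/p$.

The norm of a trigonometric polynomial of degree $p$ is at most twice its maximum on a grid of $O(p)$ points. Bernstein's inequality and $p\le N$ therefore give
$$\sqrt N\,\|R\|=O_{\mathbb P}\big(Bp^{-1/2}\log p\big).$$

It remains to check that $Bp^{-1/2}\log p=o(1+\sqrt Nb)$. If $N\tau^3\le1$, then $B$ is bounded and this is clear. Otherwise $p\ge c/\tau$. With $y=\sqrt N\tau^2$ we have $\ell=\log(e+y^2/\tau)$, and
$$\frac{B\log p}{\sqrt p}\le Cy^{1-\varepsilon}\tau^{\varepsilon/2}\log\frac1\tau,\qquad1+\sqrt Nb\ge c\,\frac{1+y}\ell\ge c\,\frac{(1+y)^{1-\varepsilon}}{\log(1/\tau)}.$$
The ratio tends to zero. ∎

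### 5.4 Proof of Theorem 1

It suffices to argue along subsequences on which one regime holds. The upper bounds follow from Proposition 2 and Kolmogorov's limit theorem, since $\varepsilon$ is arbitrary.

For the lower bounds we use the Euler spline
$$\frac4\pi\sum_{l\ge0}(-1)^l\frac{\cos((2l+1)t)}{(2l+1)^3}.$$
Its second derivative is $-\operatorname{sgn}\cos t$, and its norm $\pi^2/8$ is attained at $0$. A slightly shrunk Fejér mean gives a fixed cosine polynomial $\mathcal E$, without constant term, such that
$$\|\mathcal E''\|<1,\qquad\|\mathcal E\|\le\pi^2/8,\qquad\mathcal E(0)\ge(1-\varepsilon)\pi^2/8.$$

We also use the two-point bound. Suppose that $F_0\pm G\in\mathcal F_L$, and that the total variation distance between the two sample laws tends to zero. Since $\alpha<1/2$, we then have $r_{n,N}(x)\ge|G(x)|$ for large $N$.

**Step 1: regimes (R1) and (R2).** Let $x=a(\theta_0)$. With $q_s$ as in (5.7), put
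$$q(\theta)=(1-\varepsilon)\,a'(\theta_0)^2\Big(\frac{\sin\theta}{\sin\theta_0}\Big)^6q_s(\theta).$$
The function $\sin^6\theta/a'(\theta)^2$ is continuous and even. We can therefore fix $s$ so large that $q(\theta)+q(-\theta)\le a'(\theta)^2$ for all $\theta$.

Let $p=\lceil(1+2\varepsilon)m\rceil$. Define $G(a(\theta))=S(\theta)$ on $[0,\pi]$, where
$$S(\theta)=Lp^{-2}\big[q(\theta)\,\mathcal E(p(\theta-\theta_0))-q(-\theta)\,\mathcal E(p(\theta+\theta_0))\big].$$
For large $N$ this is a sine polynomial whose frequencies are at least $(1+\varepsilon)m$. Moreover,
$$|S'|\le C|\sin\theta|^5/p,\qquad|S''|\le L\|\mathcal E''\|\big(q(\theta)+q(-\theta)\big)+C\sin^4\theta/p.$$

We have $G'=S'/a'$ and $G''=S''/a'^2-S'a''/a'^3$, and both tend to zero at the endpoints. Hence $G\in C^2(I)$, $\|G'\|=O(1/p)$ and $\|G''\|\le L\|\mathcal E''\|+O(1/p)$. Thus $F_0\pm G\in\mathcal F_L$ for large $N$.

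By Proposition 1(2), the two-point bound applies. Since $q(-\theta_0)\le\varepsilon a'(\theta_0)^2$, it gives
$$r_{n,N}(x)\ge G(x)\ge(1-3\varepsilon)\frac{\pi^2L}{8p^2}a'(\theta_0)^2\ge(1-8\varepsilon)b(x).$$
Finally, $r_{n,N}\ge r_{n,N}(0)$ and $N^{-1/2}=o(b(0))$. This proves the theorem in (R1) and (R2).

**Step 2: undetectable local perturbations in (R3).** Keep $b=\pi^2L\tau^2/(8\ell)$. Pass to a subsequence on which $\sqrt Nb\to b_\infty\in[0,\infty]$. In this step assume $b_\infty>0$, so that $\tau\ge cN^{-1/4}$ and $\ell\to\infty$. Put
$$\omega=(1+\varepsilon)\frac{\sqrt\ell}\tau,\qquad\Pi(t)=L\omega^{-2}e^{-\varepsilon t^2/(2\tau^2)}\mathcal E(\omega t).$$
Then $\Pi(0)\ge(1-3\varepsilon)b$, $\|\Pi'\|\to0$ and $\|\Pi''\|\le L\|\mathcal E''\|+o(1)$.

Let $\mathfrak n$ be the $\mathcal N(0,\tau^2)$ density. Plancherel's identity and completion of the square give
$$\|\Pi'*\mathfrak n\|_2^2\le\frac{C\tau^2}{\omega^4}\sum_{l=1}^{\deg\mathcal E}\int\xi^2e^{-\tau^2\xi^2-\tau^2(\xi-l\omega)^2/\varepsilon}d\xi\le C\tau^3e^{-(1+\varepsilon)\ell}=o(1/N).$$

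Let $\eta=(\tau^2\log N)^{1/4}\to0$. Fix a smooth $\psi$, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. Set $G_x(t)=\psi((t-x)/\eta)\,\Pi(t-x)$. Since $\eta^2/\tau^2=\eta^{-2}\log N$, the cutoff changes $\Pi$ and its first two derivatives by less than any power of $1/N$, uniformly and in $L^2$.

Let $G$ be a sum of a bounded number of functions $\pm G_x$, with disjoint supports and with centers in a fixed compact subset of $(-1,1)$. Let $F\in\mathcal F_L$ satisfy $F'\ge1/4$ and $\|F''\|=o(1)$. Then $F+G\in\mathcal F_L$ for large $N$. The density of $P_F$ is bounded below on $I$, so the Hellinger distance satisfies
$$\mathrm{Hel}^2(P_{F+G},P_F)\le C\|G'*\mathfrak n\|_2^2+\int_{I^c}|G'*\mathfrak n|=o(1/N).\tag{5.8}$$
The last integral is $O(e^{-c/\tau^2})$, which is negligible because $\tau^2\log N\to0$.

The two-point bound now gives $r_{n,N}(x)\ge(1-3\varepsilon)b$. This completes the proof when $b_\infty=\infty$.

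**Step 3: the two errors add.** Let $b_\infty<\infty$. Suppose that, along a subsequence, $\sup_F\mathbb P_F(\sqrt N\|\widehat F-F\|>s)\le\alpha$. We must show that $s\ge\kappa_\alpha+b_\infty$.

Fix $x_1<\dots<x_K$ in $(-1,1)$. Choose smooth functions $u_k$ with $\int u_k\,dF_0=0$, close in $L^2(F_0)$ to $\mathbf 1_{[-1,x_k]}-F_0(x_k)$. For $y\in\mathbb R^K$, let $F_y$ have density $\frac12(1+N^{-1/2}\sum_ky_ku_k)$. Put
$$A_{kl}=\int_{-1}^{x_k}u_l\,dF_0,\qquad\mathcal I_{kl}=\int u_ku_l\,dF_0,$$
so that $\sqrt N(F_y-F_0)(x_k)=(Ay)_k$.

Fix an integer $J$ and a number $t>\max\{0,s-(1-3\varepsilon)b_\infty\}$. We claim that some statistic $\xi\in\mathbb R^K$ satisfies, for every $y$,
$$\limsup_N\mathbb P_{F_y}\big(|\xi-Ay|_\infty>t\big)\le\alpha+2K2^{-J}.$$

If $b_\infty=0$, take $\xi_k=\sqrt N(\widehat F-F_0)(x_k)$. Otherwise, for $l=1,\dots,2J$, put $x_{kl}=x_k+2l\eta$ and $D_{kl}=\sqrt N(\widehat F-F_0)(x_{kl})$. Let $\xi_k$ be a median of $(D_{kl})_l$.

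For any signs $\varsigma_{kl}$, the event
$$\max_{k,l}\big|D_{kl}-\sqrt N(F_y-F_0)(x_{kl})-\varsigma_{kl}\sqrt N\,\Pi(0)\big|\le s$$
has probability at least $1-\alpha$ under $F_y+\sum\varsigma_{kl}G_{x_{kl}}$. By (5.8), it has probability at least $1-\alpha-o(1)$ under $F_y$.

Now draw the signs uniformly and independently of the data. Except with probability at most $2K2^{-J}$, there are for every $k$ indices $l,l'$ such that
$$D_{kl}\le\xi_k\le D_{kl'},\qquad\varsigma_{kl}=1,\qquad\varsigma_{kl'}=-1.$$
On the intersection of the two events, $|\xi-Ay|_\infty\le s-\sqrt N\,\Pi(0)+O(\eta)$. This proves the claim.

The sample (2.2) is a randomization of $\phi_1,\dots,\phi_N$. Theorem A.4 therefore gives
$$\mathbb P\big(|\mathcal N(0,A\mathcal I^{-1}A^\top)|_\infty>t\big)\le\alpha+2K2^{-J}.$$
Let $J\to\infty$. Then let the $u_k$ tend to the centered indicators, so that $A$ and $\mathcal I$ both tend to the covariance matrix of $(\mathbb B(F_0(x_k)))_k$. Finally let the $x_k$ become dense. We obtain $\mathbb P(\|\mathbb B\|>t)\le\alpha$, that is, $t\ge\kappa_\alpha$. As $t$ and $\varepsilon$ are arbitrary, $s\ge\kappa_\alpha+b_\infty$. ∎

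### 5.5 Proof of Corollaries 1 and 2

By (2.3), the three cases of Corollary 1 are (R1), (R2) and (R3). The formulas follow from Theorem 1 and Lemma 1(3)–(4). In the third case, $\ell$ and $\log(e+NT^{3H-3})$ differ by $O(1)$. This matters only when $N\tau^3$ is bounded, and then $b(0)=O(N^{-2/3})$ is negligible. Lemma 1(4)–(5) excludes the Chebyshev profile along any subsequence in (R2) or (R3).

For Corollary 2, $\sqrt Nb(0)\to0$ forces (R3), and is equivalent to $\sqrt N\tau^2/\ell\to0$. This is in turn equivalent to $\sqrt N\tau^2/\log N\to0$: both hold when $\tau^2\le N^{-3/5}$, and otherwise $\ell\asymp\log N$. In the critical window, $\tau^2\sim c_H\gamma^2\log N/(\beta\sqrt N)$ and $\ell\sim\frac14\log N$, which gives the limit. ∎

### 5.6 Proof of Theorem 2

We estimate $\Theta$ from $N_0$ subjects and $F$ from the other $N_1=N-N_0$. If $n\ge\log N$, take $N_0=\lceil N/\log n\rceil$. Otherwise take $N_1=\lfloor N/\log N\rfloor$. With these choices $(N_1/N_0)\,n^{1-2H}\to0$.

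**The pilot estimator.** For $l=1,2,4$, the second differences $Y^i_{(j+2l)h}-2Y^i_{(j+l)h}+Y^i_{jh}$ do not involve $\phi_i$. They form a centered stationary Gaussian sequence in $j$, with covariances $O(j^{2H-4})$ and variance
$$s_l=2\sigma^2lh+\gamma^2(4-4^H)(lh)^{2H}.$$
Their mean squares over the $N_0$ subjects estimate $s_l$ with variance $O(1/(nN_0))$. We have
$$s_2-2s_1=\gamma^2(4-4^H)(4^H-2)h^{2H}>0,\qquad s_4-2s_2=4^H(s_2-2s_1).$$
So $\Theta$ is a smooth function of $(s_1,s_2,s_4)$, and substitution gives $\widehat\Theta=\Theta+O_{\mathbb P}((nN_0)^{-1/2})$. We round $\widehat\Theta$ to a grid of mesh $1/(nN)$, and use a default value if it is undefined or outside the parameter set. Its law is free of $F$.

**Stability of the covariance.** The noise increments have the spectral density
$$\mathfrak s(\xi)=\frac{\sigma^2h}{2\pi}+\frac{\gamma^2h^{2H}\Gamma(2H+1)\sin\pi H}{2\pi}\,|1-e^{i\xi}|^2\sum_{l\in\mathbb Z}|\xi+2\pi l|^{-2H-1},\quad|\xi|\le\pi.\tag{5.9}$$
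On a neighborhood of $\Theta$, we have $c\le\mathfrak s\le C|\xi|^{c-1}$ and $|\nabla_\Theta\mathfrak s|\le C\mathfrak s\log(2\pi/|\xi|)$.

Write $v^\top\Sigma_\Theta v=\int|\sum_jv_je^{ij\xi}|^2\mathfrak s\,d\xi$, differentiate, and split the integral at $|\xi|=n^{-2/c}$. Near zero, bound the trigonometric factor by $n|v|^2$. This gives
$$|\nabla_\Theta\log(v^\top\Sigma_\Theta v)|\le C\log n\qquad\text{for all }v\ne0.\tag{5.10}$$

**Transfer.** Compute $\widehat\tau$ and $\widehat W_i$ from (2.1)–(2.2) with $\widehat\Theta$, for the $N_1$ remaining subjects. Given the pilot sample,
$$\widehat W_i=\phi_i+\tfrac12(\widehat\sigma^2-\sigma^2)+\widetilde\tau Z_i',\qquad\widetilde\tau^2=v_{\widehat\Theta}^\top\Sigma_\Theta v_{\widehat\Theta},$$
with independent standard normal $Z_i'$. By (5.10), both $\widetilde\tau/\widehat\tau$ and $\widehat\tau/\tau$ equal $1+O_{\mathbb P}(\log n/\sqrt{nN_0})$.

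Compare the conditional law of this sample with model (2.2) at noise level $\widehat\tau$. By convexity, uniformly in $F$, the Kullback–Leibler divergence is
$$O_{\mathbb P}\Big(\frac{N_1}{nN_0}\big(\tau^{-2}+\log^2n\big)\Big)=O_{\mathbb P}\Big(\frac{N_1}{N_0}\,n^{1-2H}\Big)=o_{\mathbb P}(1).$$

Let $\widehat r$ be the minimax half-width in model (2.2) with parameters $(\widehat\tau,N_1)$, increased by $1/N$. For each of the countably many values of $\widehat\tau$, choose an estimator achieving $\widehat r$, and apply it to $(\widehat W_i)$. By Pinsker's inequality, its noncoverage probability is at most $\alpha+o(1)$.

Replacing $(\tau,N)$ by $(\widehat\tau,N_1)$ changes $\ell$ and $\lambda$ by factors $1+o_{\mathbb P}(1)$. By Lemma 1(3), the same is true of $b(x)$. If $n\ge\log N$, then $N_1\sim N$. If $n<\log N$, the inequality $\rho_\lambda\le\max(1,\lambda)\rho_1$ shows that $b(x)$ exceeds a negative power of $\log N$, so $N_1^{-1/2}$ is negligible. In both cases Theorem 1 and Remark 2 give $\widehat r/r_{n,N}\to1$ in probability. The pointwise case is identical. ∎

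## Appendix

**Theorem A.1 (Favard, Akhiezer–Krein; see [2, Chapter V]).** *Let $\mu(s)=(\pi s/2)^2\cos(\pi s/2)/\sin^2(\pi s/2)$, with $\mu(0)=1$. If $S$ is $2\pi$-periodic, with Lipschitz derivative and Fourier coefficients $S_j$, then*
$$\Big\|S-\sum_{|j|<p}\mu(j/p)S_je^{ij\cdot}\Big\|\le\frac{\pi^2}{8p^2}\|S''\|.$$
*In particular, $\|S\|\le\pi^2\|S''\|/(8p^2)$ if $S_j=0$ for $|j|<p$.*

**Theorem A.2 (Hörmander [16, Theorem 4.4.2]).** *Let $\varphi$ be subharmonic on $\mathbb C$ and $f\in L^2(e^{-\varphi})$. Then $\bar\partial v=f$ has a solution with*
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}dA\le\int|f|^2e^{-\varphi}dA.$$

**Theorem A.3 (Continuity principle; [21, Theorem 3.1.3] with the Riesz decomposition).** *A subharmonic function on $\mathbb C$ is continuous if its restriction to the support of its Riesz measure is finite and continuous.*

**Theorem A.4 (Hájek–Le Cam; see [22, Theorem 8.11]).** *Let $(P_y)$ be differentiable in quadratic mean at $0\in\mathbb R^K$, with nonsingular information $\mathcal I$. For any matrix $A$, any $t>0$ and any randomized statistics $\xi_N$, along any subsequence,*
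$$\sup_y\limsup_NP_{y/\sqrt N}^{\otimes N}\big(|\xi_N-Ay|_\infty>t\big)\ge\mathbb P\big(|\mathcal N(0,A\mathcal I^{-1}A^\top)|_\infty>t\big).$$

**Theorem A.5 (Adenstedt [1]).** *Let a stationary sequence have spectral density $(2\pi)^{-1}|1-e^{i\xi}|^{2s}f(\xi)$, with $s>-1/2$ and $f$ positive and continuous. The best linear unbiased estimator of its mean from $n$ observations has variance asymptotic to*
$$f(0)\,\frac{\Gamma(2s+1)\Gamma(2s+2)}{\Gamma(s+1)^2}\,n^{-2s-1}.$$
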